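# With One Label per Prompt, Win Rate Is the Only Doubly Robust Alignment Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly robust preference optimization (DRPO) maximizes the win rate against a reference policy. It is consistent if one of two models is correct: that of the reference policy or that of human preferences. Win rate is a Borda count, and its defects have motivated many other objectives. We ask which of them admit the same guarantee. Consider any continuous objective that is defined prompt by prompt, is unaffected by splitting a response into copies, and respects a unanimous choice between two responses. We prove that, with one comparison per prompt, it can be learned without a correct preference model if and only if its optimal policies are the win rate maximizers. Otherwise no algorithm is uniformly consistent, even if it knows the reference policy, chooses its own queries, and is handed two policies of which one is exactly optimal. No fixed number of comparisons per prompt suffices for any Condorcet-consistent objective, including Nash learning from human feedback. For every number of comparisons, we also classify the copy-invariant value functions that admit doubly robust best-in-class optimization.

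## 1 Introduction

Large language models are aligned by showing annotators two responses to a prompt and recording which one they prefer. Few prompts are seen twice, so most methods fill the gaps with a fitted preference model, whose errors pass into the policy. Xu et al. [1] showed how to weaken this dependence. Their algorithm, DRPO, has regret of order $n^{-1/2}$ plus the product of the errors in the preference model and the reference policy. When the reference policy is known, the preference model may therefore be arbitrarily wrong.

That guarantee concerns one objective, and the choice of objective is contested. Three families are prominent.

1. **Total preference.** This is the win rate against the reference policy [1, 2]. It is a weighted Borda count, and it can pass over a response that beats every other response.
2. **Transformed preferences.** The ΨPO family [2] transforms each preference probability before averaging. Under the Bradley–Terry (BT) model, the logit transform gives the expected reward.
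3. **Condorcet-consistent objectives.** These select a response that beats all others whenever there is one. The main example is Nash learning from human feedback (NLHF) [3].

One might hope to choose an objective on normative grounds and make it robust afterwards. We prove that robustness already determines the objective. Our contributions are as follows; see also Table 1.

- **Uniqueness** (Theorem 4). With one comparison per prompt, an objective can be learned without a correct preference model exactly when its optimal policies maximize total preference. We assume no linearity, smoothness or voting-theoretic consistency. The result persists if the annotator ranks all responses (Corollary 8).
- **Limits of additional labels** (Theorems 5 and 6). No fixed number of comparisons suffices for a Condorcet-consistent objective. For ΨPO, the number needed is the polynomial degree of Ψ.
- **Classification of best-in-class guarantees** (Theorem 2). With $m$ comparisons per prompt, the value functions that can be optimized robustly are exactly the linear combinations of certain graph statistics with at most $m$ edges. We give a doubly robust algorithm for each.

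**Table 1.** The last column is the worst-case gap caused by a preference model with error $\delta$, given one comparison per prompt, a known reference policy and $n\to\infty$.

| Objective | Comparisons per prompt needed for robustness | Remaining gap |
|---|---|---|
| Total preference | $1$ | $0$ |
| ΨPO, polynomial of degree $d\ge2$ | $d$ | $\asymp\delta^2$ |
| ΨPO, logit | no finite number | $\asymp\delta^2$ |
| NLHF | no finite number | $\asymp\delta$ |
| Any Condorcet-consistent objective | no finite number | $\gtrsim\delta^2$ |
| Any objective whose optima differ from those of total preference | at least $2$ | $\gtrsim\delta^2$ |

## 2 Related Works

**Alignment objectives.** Siththaranjan et al. [4] connected BT reward learning to the Borda count. Later work compares alignment methods by welfare [5] and by voting axioms [6]; see [7] for a survey. The closest characterization is that of Zhang and Ranganath [8]. They assume that an evaluation is linear in the policy and in the opponent, and deduce that it is a transformed win rate with an arbitrary increasing transform. We derive both the linear form and the transform from a statistical requirement.

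Hosseini et al. [9] bound the NLHF duality gap from below for algorithms that see only an imperfect preference oracle. Our lower bounds also grant the algorithm true labels on arbitrarily many prompts and a realizable class of two policies.

**Social choice.** Young [10, 11] characterized Borda's rule and scoring rules by consistency across electorates. Step 3 of our proof of Theorem 4 follows his separation method. Once lotteries are allowed, consistency and cloning axioms lead instead to Nash equilibria [12, 13]. Our Assumption 2 adapts the consequentialism axiom of Brandl and Brandt [13], and we use their device of copying, permuting and averaging actions. The new ingredient is a condition implied by learnability, which we show excludes every objective that needs randomization. It therefore selects Borda's rule although lotteries are allowed.

**Doubly robust methods.** Rotnitzky et al. [14] characterize parameters whose one-step estimators have a product bias. Balakrishnan et al. [15] and Jin and Syrgkanis [16] prove lower bounds for estimating functionals from black-box nuisance models. The latter include an unavoidable squared error for log-odds contrasts. We use this framework, and the random-nuisance argument that goes back to Robins and Ritov [17]. Hardness of estimating a value does not imply hardness of learning its maximizer, so Theorems 4–6 need further arguments.

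## 3 Preliminaries: Data, Objectives and Learning Goals

**Data generating process.** Let $\mathcal Y$ be a finite response set. Write $\Delta(T)$ for the distributions supported on $T\subseteq\mathcal Y$, and $e_y$ for the point mass at $y$. The prompt $X$ is drawn from a finite set of arbitrary size. At prompt $x$, a policy gives a distribution $\pi_x$ and the reference policy gives $\mu_x$. Preferences are described by the margin matrix

$$A_x(y,y')=\mathbb P(y\succ y'\mid x)-\tfrac12 .$$

It belongs to the set $\mathcal A(\mathcal Y)$ of skew-symmetric matrices with entries in $[-\rho,\rho]$. The constant $\rho\in(0,1/2]$ is fixed throughout.

In each of $n$ rounds, an independent prompt is drawn and at most $m$ pairs of responses receive conditionally independent labels. Our lower bounds let the algorithm choose the pairs adaptively. Our upper bounds use only responses drawn from the reference policy. The data in [1] have $m=1$.

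The algorithm also receives a finite policy class $\Pi$ and models $\widehat\mu_x$ and $\widehat A_x\in\mathcal A(\mathcal Y)$, all independent of the data. With $Y,Y'$ drawn independently from $\mu_X$, the model errors are

$$\delta_{\rm ref}^2=\mathbb E\Big[\Big(\frac{\widehat\mu_X(Y)}{\mu_X(Y)}-1\Big)^2\Big],\qquad \delta_g^2=\mathbb E\big[(\widehat A_X(Y,Y')-A_X(Y,Y'))^2\big].$$

**Objectives.** We describe objectives in two ways, each defined for all finite response sets.

A *value function* $V(\pi,\mu,A)$ scores a distribution $\pi$ at one prompt. Subtracting a term that does not depend on $\pi$, we normalize $V(\mu,\mu,A)=0$. The regularized value of a policy is

$$J(\pi)=\mathbb E\big[V(\pi_X,\mu_X,A_X)-R(\pi_X,\widehat\mu_X)\big].$$

Here $R$ is any function that is bounded on $\{\pi\le C\widehat\mu\}$ for each $C$, such as zero or a KL penalty.

A *gap function* $\ell(\pi,\mu,A)\ge0$ measures the distance from optimality. Put

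$$F(\mu,A)=\{\pi:\ell(\pi,\mu,A)=0\},\qquad \mathrm{Gap}(\pi)=\mathbb E\,\ell(\pi_X,\mu_X,A_X).$$

The three families in the introduction are represented by

$$\ell_{\rm TP}=\max_y(A\mu)_y-\pi^\top A\mu,\qquad \ell_\Psi=\max_y s_y-\pi^\top s,\qquad \ell_{\rm Nash}=\max_y(A\pi)_y,$$

where $s_y=\sum_{y'}\mu(y')\Psi(A(y,y'))$ and $\Psi$ is continuous and strictly increasing. The logit case is $\Psi(a)=\mathrm{logit}(1/2+a)$ with $\rho<1/2$. We call $\ell$ *homogeneous* if $\ell(\pi,\mu,tA)=t\,\ell(\pi,\mu,A)$ for $0<t\le1$.

**Learning goals.** A doubly robust algorithm must succeed when the reference policy is correct and the preference model is wrong. We prove lower bounds for an especially easy version of this task.

Fix $\mathcal Y$ and a distribution $\mu$ with full support. Let $\mathcal P(\delta;\mu)$ contain all problems with $\mu_x=\widehat\mu_x=\mu$ for every $x$, $|\Pi|\le2$ and $\delta_g\le\delta$. The algorithm is told everything except the matrices $A_x$. Define

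$$\mathfrak S_{n,m}(\delta;\mu)=\inf_{\widehat\pi\in\Pi}\ \sup_{\mathcal P(\delta;\mu)}\mathbb E\big[\max_{\pi\in\Pi}J(\pi)-J(\widehat\pi)\big],$$

$$\mathfrak R_{n,m}(\delta;\mu)=\inf_{\widehat\pi}\ \sup_{\mathcal P(\delta;\mu),\ \text{realizable}}\mathbb E\,\mathrm{Gap}(\widehat\pi).$$

The infima are over randomized algorithms. *Realizable* means that some policy in $\Pi$ has zero gap. In the second quantity, the output may lie outside $\Pi$. Taking $\delta=1$ places no restriction on the preference model. As in [1], guarantees must be uniform in the number of prompts.

## 4 Doubly Robust Evaluation and Optimization of Comparison Statistics

This section constructs the value functions that admit doubly robust optimization. Section 5 shows that there are no others.

**Comparison statistics.** Let $H$ be a directed multigraph without loops or isolated vertices. Its vertices are divided into policy vertices $U$ and reference vertices $W$. For an assignment $\mathbf y$ of responses to vertices, put $A_H(\mathbf y)=\prod_{(i,j)\in E(H)}A(y_i,y_j)$. Define

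$$t_H(\pi,\mu,A)=\mathbb E_{\mathbf y_U\sim\pi^{\otimes U},\ \mathbf y_W\sim\mu^{\otimes W}}\,A_H(\mathbf y).$$

The empty graph gives the constant $1$. A single edge from $U$ to $W$ gives the centered total preference $\pi^\top A\mu$.

**Evaluation.** Given a prompt $X$, draw an independent response $Y_i\sim\mu_X$ for each vertex. For each edge $e=(i,j)$, collect a label $Z_e$ indicating whether $Y_i$ is preferred to $Y_j$. Suppressing $X$ and reading $0/0$ as $0$, set

$$\psi_H(\pi)=\mathbb E_{\mathbf y_U\sim\pi^{\otimes U}}\widehat A_H(\mathbf y_U,\mathbf Y_W)+\prod_{i\in U}\frac{\pi(Y_i)}{\widehat\mu(Y_i)}\Big\{\prod_{e\in E(H)}(Z_e-\tfrac12)-\widehat A_H(\mathbf Y)\Big\}.$$

For a single edge from $U$ to $W$, averaging $\psi_H+1/2$ over the two orders of the pair gives the estimating function of DRPO.

**Lemma 1.** *If $H$ has at most $m$ edges and $\pi_x\le C\min(\mu_x,\widehat\mu_x)$ for all $x$, then $|\psi_H(\pi)|\le1+C^{2m}$ and*

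$$\big|\mathbb E\psi_H(\pi)-\mathbb E\,t_H(\pi_X,\mu_X,A_X)\big|\le2m^2C^{2m}\,\delta_{\rm ref}\,\delta_g .$$

**Optimization.** Suppose $V=\sum_{H\in\mathcal H}c_Ht_H$. In round $i$, collect labels according to a graph $H_i$ drawn uniformly from $\mathcal H$. Output

$$\widehat\pi\in\arg\max_{\pi\in\Pi}\frac1n\sum_{i=1}^n\big\{|\mathcal H|\,c_{H_i}\psi_{H_i}(\pi)-R(\pi_{X_i},\widehat\mu_{X_i})\big\}.\tag{1}$$

## 5 Theoretical Analysis

Theorem 2 treats best-in-class optimization. Theorem 4, our main result, shows that uniqueness holds even if the class contains an optimal policy and the output is unrestricted. Theorems 5 and 6 examine additional labels in that setting.

For a surjection $\phi:\mathcal Y'\to\mathcal Y$, write $\phi^*A(s,s')=A(\phi(s),\phi(s'))$, and let $\phi_*$ denote the pushforward of distributions. Thus $\mathcal Y'$ consists of copies of the responses in $\mathcal Y$. Each theorem uses the part of the following conditions that concerns its own type of objective.

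**Assumption 1 (Regularity).** $V$ and $\ell$ are continuous in $(\pi,\mu,A)$. Each set $F(\mu,A)$ is nonempty and convex.

**Assumption 2 (Copies).** For every surjection $\phi$, we have $V(\pi',\mu',\phi^*A)=V(\phi_*\pi',\phi_*\mu',A)$, and $\pi'\in F(\mu',\phi^*A)$ if and only if $\phi_*\pi'\in F(\phi_*\mu',A)$.

**Assumption 3 (Unanimity).** If $\mathcal Y=\{1,2\}$ and $A(1,2)=\rho$, then $F(\mu,A)=\{e_1\}$.

Assumption 2 says that only the total probability of indistinguishable responses matters. Copies share the reference mass of the original, so the weighted Borda count satisfies it. All three gap functions in Section 3 satisfy Assumptions 1–3.

**Best-in-class optimization.**

**Theorem 2 (Classification).** *Let $V$ satisfy Assumptions 1 and 2. For every $m\ge1$ and every regularizer $R$, the following are equivalent.*

*(a) $\mathfrak S_{n,m}(1;\mu)\to0$ as $n\to\infty$, for every $\mathcal Y$ and every full-support $\mu$.*

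*(b) $V$ is a linear combination of statistics $t_H$ with at most $m$ edges.*

*(c) Some algorithm with $m$ comparisons per prompt and output in $\Pi$ satisfies*

$$\mathbb E\big[\max_\Pi J-J(\widehat\pi)\big]\le K\Big(\sqrt{\frac{\log(2|\Pi|)}n}+\delta_{\rm ref}\,\delta_g\Big)\tag{2}$$

*whenever $\pi_x\le C\min(\mu_x,\widehat\mu_x)$ for all $x$ and $\pi\in\Pi$. Here $K$ depends only on $V$, $R$ and $C$.*

*Moreover, suppose $\mu$ has full support and, for some $\pi$, the function $V(\pi,\mu,\cdot)$ is not a polynomial of degree at most $m$. Then there is $c>0$ such that $\mathfrak S_{n,m}(\delta;\mu)\ge c\delta^2$ for all $n$ and $\delta\in(0,1]$.*

Thus robustness to the preference model already implies double robustness.

**Corollary 3.** *For $m=1$, the value functions in Theorem 2(b) are the multiples of $\pi^\top A\mu$. The expected BT reward, regularized or not, admits no guarantee of the form (2) for any $m$, even if the BT model holds at every prompt.*

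**Learning an optimal policy.** Theorem 2 leaves open the possibility of learning an objective through a surrogate with the same optimal policies. Xu et al. [1] do this for the reward, assuming BT preferences and realizability. The next theorem covers all surrogates and all algorithms when preferences are unrestricted.

We say that $\ell$ is *$m$-unlearnable at $\mu$* if there is $c>0$ such that, for all $n$ and $\delta\in(0,1]$,

$$\mathfrak R_{n,m}(\delta;\mu)\ge c\delta^2,\qquad\text{and}\qquad\mathfrak R_{n,m}(\delta;\mu)\ge c\delta\ \text{ if $\ell$ is homogeneous}.\tag{3}$$

**Theorem 4 (Uniqueness).** *Let $\ell$ satisfy Assumptions 1–3. Exactly one of the following holds.*

*(i) $F(\mu,A)=\arg\max_\pi\pi^\top A\mu$ for every $\mathcal Y$, every $A$ and every full-support $\mu$.*

*(ii) $\ell$ is $1$-unlearnable at some full-support $\mu$.*

*In case (i), unregularized DRPO is doubly robust for $\ell$. Precisely, for every $\mathcal Y$ and $\kappa,\varepsilon>0$ there is $K$ such that, on realizable problems with $\mu_x,\widehat\mu_x\ge\kappa$, its expected gap is at most $\varepsilon$ plus the right side of (2).*

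When prompts do not repeat, single labels reveal only an average margin matrix. Learnability therefore forces two populations of prompts to share an optimal policy whenever they have the same average and each has an optimal policy of its own. The proof shows that this condition rules out any need for randomization, then forces convex decision regions, and finally identifies their boundaries.

Neither Assumption 2 nor Assumption 3 can be dropped. The gap $\ell\equiv0$ is learnable and violates only unanimity. The win rate against the uniform distribution is learnable and violates only invariance to copies.

**More comparisons per prompt.** Call $\ell$ *Condorcet-consistent* if $F(\mu,A)=\{e_y\}$ whenever $A(y,y')>0$ for all $y'\ne y$.

**Theorem 5 (Condorcet impossibility).** *A Condorcet-consistent gap function satisfying Assumptions 1 and 2 is $m$-unlearnable for every $m$, at every full-support $\mu$ on three responses.*

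**Theorem 6 (Label requirement of ΨPO).** *If $\Psi$ is a polynomial of degree at most $m$, then on realizable problems algorithm (1) achieves the bound (2) for the expected gap under $\ell_\Psi$, with the same coverage condition. Otherwise $\ell_\Psi$ is $m$-unlearnable at some full-support $\mu$.*

Both exponents in (3) are sharp.

**Corollary 7 (Exact sensitivity).** *Fix $m$. There are constants $c,K>0$, independent of $n$ and $\delta\in(0,1]$, for which the following hold.*

*(a) For $\ell_{\rm Nash}$ and a fixed full-support $\mu$ on three responses, $c\delta\le\mathfrak R_{n,m}(\delta;\mu)\le\delta/\min_y\mu(y)$.*

*(b) If $\Psi$ is twice continuously differentiable and is not a polynomial of degree at most $m$, then at the $\mu$ of Theorem 6, $c\delta^2\le\mathfrak R_{n,m}(\delta;\mu)\le K(\delta^2+n^{-1/2})$.*

The upper bound in (a) is attained by solving the game $\widehat A$ and ignoring the data. For NLHF, labels on arbitrarily many prompts therefore improve the worst case by at most a constant factor, which depends on $m$ and $\mu$.

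Finally, asking each annotator for more information does not remove these obstructions.

**Corollary 8 (Rankings).** *Let $\rho=1/2$. Suppose each prompt has a distribution over rankings of $\mathcal Y$, and restrict $\mathcal A(\mathcal Y)$ to the resulting margin matrices. Theorems 4 and 5 remain true if each of the $m$ comparisons is replaced by an independent complete ranking.*

## 6 Examples

We give two exact calculations with $m=1$ and $\rho\ge0.4$.

**Nash learning.** Take three responses with $A(1,2)=0$, and fix $t\in(0,\rho]$. In the first population, $A(1,3)=0$ and $A(2,3)=\pm t$, with an independent fair sign at each prompt. Response 1 is an equilibrium at every prompt. In the second population, responses 1 and 2 exchange roles.

Until a prompt repeats, every label is a fair coin in both populations. A distribution $\pi$ has mean gap $t(1-\pi(1))/2$ in the first and $t(1-\pi(2))/2$ in the second. One of these is at least $t/4$. Knowing that one of two constant policies is an exact equilibrium does not help. Total preference escapes this argument because no constant policy maximizes it at every prompt of either population.

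**Expected reward.** Take two responses, so that the BT model holds automatically. On one group of prompts, the first response wins with probability $0.75$. On another group, it wins with probability $0.6$ or $0.9$, equally often. Single labels have the same law in both groups, but the mean reward differences are $\log3\approx1.10$ and $\frac12\log13.5\approx1.30$. An algorithm cannot tell which group gains more from the first response.

## 7 Discussion

Under mild conditions, the guarantee of DRPO singles out its objective. With one annotator per prompt, any objective with different optimal policies must rely on additional assumptions about preferences. Repeated annotation makes polynomial objectives robust, but no fixed amount of it gives Condorcet consistency. This statistical cost should be weighed alongside the normative arguments for moving beyond the Borda count.

## References

[1] E. Xu, K. Ye, H. Zhou, L. Zhu, F. Quinzan and C. Shi. Doubly robust alignment for large language models. *NeurIPS*, 2025. arXiv:2506.01183.

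[2] M. G. Azar et al. A general theoretical paradigm to understand learning from human preferences. *AISTATS*, 2024.

[3] R. Munos et al. Nash learning from human feedback. *ICML*, 2024.

[4] A. Siththaranjan, C. Laidlaw and D. Hadfield-Menell. Distributional preference learning: Understanding and accounting for hidden context in RLHF. *ICLR*, 2024.

[5] P. Gölz, N. Haghtalab and K. Yang. Distortion of AI alignment: Does preference optimization optimize for preferences? arXiv:2505.23749, 2025.

[6] W. H. Holliday, A. Lesnikowski and R.-R. Maura-Rivero. An axiomatic analysis of DPO and NLHF as reference-dependent probabilistic voting rules. arXiv:2611.39371, 2026.

[7] D. Halpern, E. Micha, A. D. Procaccia, B. Schiffer, I. Shapira and S. Zhang. AI alignment from social choice perspectives. arXiv:2606.21550, 2026.

[8] L. H. Zhang and R. Ranganath. Preference learning made easy: Everything should be understood through win rate. *ICML*, 2025.

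[9] H. Hosseini, D. Mandal and D. Zhang. Inference-time Nash alignment. arXiv:2609.08082, 2026.

[10] H. P. Young. An axiomatization of Borda's rule. *Journal of Economic Theory*, 1974.

[11] H. P. Young. Social choice scoring functions. *SIAM Journal on Applied Mathematics*, 1975.

[12] F. Brandl, F. Brandt and H. G. Seedig. Consistent probabilistic social choice. *Econometrica*, 2016.

[13] F. Brandl and F. Brandt. A robust characterization of Nash equilibrium. arXiv:2307.03079, 2023.

[14] A. Rotnitzky, E. Smucler and J. M. Robins. Characterization of parameters with a mixed bias property. *Biometrika*, 2021.

[15] S. Balakrishnan, E. H. Kennedy and L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.

[16] J. Jin and V. Syrgkanis. Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341, 2025.

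[17] J. M. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 1997.

[18] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[19] P. Diao, D. Guillot, A. Khare and B. Rajaratnam. Differential calculus on graphon space. *Journal of Combinatorial Theory, Series A*, 2015.

[20] M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

[21] M. Dudík, K. Hofmann, R. E. Schapire, A. Slivkins and M. Zoghi. Contextual dueling bandits. *COLT*, 2015.

# Appendix

## A Technical Proof

Two finitely supported probability measures are *$m$-matched* if they give the same expectation to every polynomial of degree at most $m$. Interiors are taken in the space of skew-symmetric matrices.

For $\emptyset\ne T\subsetneq\mathcal Y$, let $E_T(y,y')=\rho(\mathbb I\{y\in T\}-\mathbb I\{y'\in T\})$, and write $E_y=E_{\{y\}}$. Collapsing $\mathcal Y$ to one response or to two responses gives

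$$F(\mu,0)=\Delta(\mathcal Y),\qquad F(\mu,E_T)=\Delta(T).\tag{4}$$

The first identity uses Assumptions 1 and 2. The second also uses Assumption 3.

### A.1 Proof of Lemma 1

The graph has at most $2m$ vertices, which gives the bound on $|\psi_H|$. Put $w_i=\pi(Y_i)/\mu(Y_i)$ and $\widehat w_i=\pi(Y_i)/\widehat\mu(Y_i)$. By conditional independence of the labels and a change of measure,

$$\mathbb E\psi_H-\mathbb E\,t_H=\mathbb E\Big[\Big(\prod_{i\in U}\widehat w_i-\prod_{i\in U}w_i\Big)\big(A_H(\mathbf Y)-\widehat A_H(\mathbf Y)\big)\Big].$$

We have $w_i,\widehat w_i\le C$ and $|\widehat w_i-w_i|\le C|\widehat\mu(Y_i)/\mu(Y_i)-1|$. Telescoping the products bounds the $L^2$ norm of the first factor by $2mC^{2m}\delta_{\rm ref}$, and that of the second by $m\delta_g$. The Cauchy–Schwarz inequality completes the proof. ∎

### A.2 Auxiliary lemmas

**Lemma 9.** *If a function $f$ on a subset of a Euclidean space is not a polynomial of degree at most $m$, there are $m$-matched measures on that set with $\int f\,d\nu_1>\int f\,d\nu_2$.*

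*Proof.* Consider the finite-dimensional space of functions spanned by $f$ and these polynomials. Point evaluations span its dual. Hence some finitely supported signed measure annihilates the polynomials and gives $f$ a positive integral. It annihilates constants, so its positive and negative parts have equal mass. Normalize them. ∎

**Lemma 10.** *Let $X$ be uniform on $\{1,\dots,M\}$. Under prior $j\in\{1,2\}$, draw $A_x\sim\nu_{j,x}$ independently, where $\nu_{1,x}$ and $\nu_{2,x}$ are $m$-matched. Keep the rest of the problem fixed. For every algorithm there is a random policy $\widetilde\pi$, taking values among its possible outputs and with law independent of $j$, such that*

$$\Big|\mathbb E_j\,h(\widehat\pi_x,A_x)-\mathbb E\int h(\widetilde\pi_x,A)\,d\nu_{j,x}(A)\Big|\le\frac{2n^2\|h\|_\infty}{M}$$

*for all $x$, $j$ and bounded measurable $h$.*

*Proof.* Consider an auxiliary experiment in which round $i$ uses a fresh matrix from $\nu_{j,X_i}$. Let $\widetilde\pi$ be the algorithm's output there. Given the past, the prompt and the matrix, the probability of a round's transcript is a product of query probabilities, which do not involve $A$, and at most $m$ factors $1/2\pm A(y,y')$. Its average is the same under both priors. Thus the law of $\widetilde\pi$ does not depend on $j$.

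Consider the event that the observed prompts are distinct and differ from $x$. On this event, the real and auxiliary transcripts have the same law, and $A_x$ is independent of the real transcript. Its complement has probability at most $(\binom n2+n)/M\le n^2/M$. ∎

Now fix a gap function satisfying Assumptions 1 and 2, and a full-support $\mu$. For a set $S$ of matrices, let $F(S)=\bigcap_{A\in S}F(\mu,A)$. For a measure $\nu$, let $F(\nu)=F(\operatorname{supp}\nu)$. An *$m$-conflict at $\mu$* is a pair of $m$-matched measures such that $F(\nu_1)$ and $F(\nu_2)$ are nonempty and disjoint.

**Lemma 11.** *If there is an $m$-conflict at $\mu$, then $\ell$ is $m$-unlearnable at $\mu$.*

*Proof.* Let $\Pi$ consist of two constant policies, one from each $F(\nu_j)$, and let $\widehat A=0$. Apply Lemma 10 with $\nu_{j,x}=\nu_j$. Every problem drawn from either prior is realizable. By compactness and disjointness,

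$$2c:=\min_{\pi\in\Delta(\mathcal Y)}\int\ell(\pi,\mu,A)\,d(\nu_1+\nu_2)(A)>0 .$$

The two Bayes risks sum to at least $2c-O(n^2/M)$. Letting $M\to\infty$ gives $\mathfrak R_{n,m}(1;\mu)\ge c$.

For general $\delta$, give these prompts total probability $\delta^2$, and put the remaining probability on one extra prompt with $A=\widehat A=0$. Then $\delta_g\le\delta$, and realizability is preserved by (4). Rounds at the extra prompt can be simulated with fair coins. An algorithm for the new problem therefore yields one for the original problem with $\delta^{-2}$ times its risk. This gives the bound $c\delta^2$.

If $\ell$ is homogeneous, multiply all the original matrices by $\delta$ instead. This preserves matching and realizability, ensures $\delta_g\le\delta$, and multiplies $c$ by $\delta$. ∎

Call nonempty sets $S,S'$ *$m$-inseparable* if every polynomial of degree at most $m$ that is nonnegative on $S$ and nonpositive on $S'$ vanishes on $S\cup S'$.

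**Lemma 12.** *If $S,S'$ are $m$-inseparable and $F(S),F(S')$ are nonempty and disjoint, there is an $m$-conflict at $\mu$ supported on $S\cup S'$.*

*Proof.* By compactness of $\Delta(\mathcal Y)$, there are nonempty finite sets $S_0\subseteq S$ and $S_0'\subseteq S'$ with $F(S_0)\cap F(S_0')=\emptyset$. Let $\Phi(A)$ list the monomials of degrees $1,\dots,m$.

Two nonempty convex sets with disjoint relative interiors are separated by a hyperplane that does not contain both [18, Theorem 11.3]. Inseparability therefore implies that the relative interiors of $\operatorname{conv}\Phi(S)$ and $\operatorname{conv}\Phi(S')$ share a point $p$.

Being relatively interior, $p$ is a strict convex combination of the average of $\Phi$ over $S_0$ and another point of $\operatorname{conv}\Phi(S)$. So $p=\int\Phi\,d\nu_1$ for a finitely supported $\nu_1$ with $S_0\subseteq\operatorname{supp}\nu_1\subseteq S$. Construct $\nu_2$ from $S'$ in the same way. These measures form a conflict. ∎

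### A.3 Proofs of Theorem 2 and Corollary 3

**Lower bound.** Suppose $f=V(\pi,\mu,\cdot)$ is not a polynomial of degree at most $m$. Take $\nu_1,\nu_2$ from Lemma 9, and put $\gamma=\int f\,d(\nu_1-\nu_2)>0$.

Split $M$ prompts into equal halves. Policy $\pi^{(1)}$ uses $\pi$ on the first half and $\mu$ on the second, and $\pi^{(2)}$ does the reverse. Prior 1 uses $\nu_1$ on the first half and $\nu_2$ on the second, and prior 2 does the reverse. Let $\widehat A=0$.

The two policies pay the same regularization penalty. Under prior $j$, the mean value of $\pi^{(j)}$ therefore exceeds that of the other policy by $\gamma/2$. Regret is at least $J(\pi^{(j)})-J(\widehat\pi)$, so Lemma 10 bounds the sum of the two Bayes regrets below by

$$\frac\gamma2\big\{\mathbb P(\widetilde\pi=\pi^{(2)})+\mathbb P(\widetilde\pi=\pi^{(1)})\big\}-O(n^2/M)=\frac\gamma2-O(n^2/M).$$

Thus $\mathfrak S_{n,m}(1;\mu)\ge\gamma/4$. Add an extra prompt as in Lemma 11, at which both policies use $\mu$. This gives $\mathfrak S_{n,m}(\delta;\mu)\ge\gamma\delta^2/4$.

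**(a) implies (b).** By the lower bound, $V(\pi,\mu,\cdot)$ is a polynomial of degree at most $m$ whenever $\mu$ has full support. These polynomials are closed under pointwise limits, so the same holds for every $\mu$. The remaining argument parallels the description of polynomial graphon parameters in [19].

Take $2N$ responses split into equal halves. Let $\pi_N$ be uniform on one half and $\mu_N$ uniform on the other. By Assumption 2, the polynomial $V(\pi_N,\mu_N,\cdot)$ is invariant under permutations within halves. Average each of its monomials over these permutations. The result is a multiple of the sum of $A_H$ over injective assignments that send $U$ to the first half and $W$ to the second, for a graph $H$ with at most $m$ edges.

By inclusion–exclusion, this sum is a linear combination of sums without the injectivity restriction, for graphs obtained by merging vertices of the same type. Graphs with a loop contribute zero. Every other such sum is a multiple of a comparison statistic. Hence $V(\pi_N,\mu_N,\cdot)$ agrees with an element of the finite-dimensional space

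$$\mathcal T=\operatorname{span}\{t_H:|E(H)|\le m\}.$$

Suppose $\mu$ has full support and $N\pi,N\mu$ are integer vectors. Then $(\pi,\mu)=(\phi_*\pi_N,\phi_*\mu_N)$ for a surjection $\phi$. Both $V$ and all the $t_H$ satisfy Assumption 2. So the elements of $\mathcal T$ that agree with $V$ at all such triples $(\pi,\mu,A)$ form a nonempty affine space $\mathcal T_N$.

The spaces $\mathcal T_{k!}$ decrease with $k$, so they stabilize. A common element agrees with $V$ for all rational $\pi$ and rational full-support $\mu$. By continuity it agrees everywhere.

**(b) implies (c).** Let $\widehat J$ be the criterion in (1). By Lemma 1, it averages bounded independent terms and has bias $O(\delta_{\rm ref}\delta_g)$, uniformly over $\Pi$. Hoeffding's inequality and a union bound give

$$\mathbb E\max_\Pi|\widehat J-J|=O\big(\sqrt{\log(2|\Pi|)/n}+\delta_{\rm ref}\delta_g\big).$$

The regret is at most $2\max_\Pi|\widehat J-J|$.

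**(c) implies (a).** Take $\delta_{\rm ref}=0$ and $C=1/\min_y\mu(y)$. ∎

**Proof of Corollary 3.** Skew-symmetry gives $\pi^\top A\pi=\mu^\top A\mu=0$. The statistics with at most one edge therefore span $1$ and $\pi^\top A\mu$, and normalization removes the constant.

On two responses with $\rho<1/2$, every matrix satisfies the BT model. The normalized reward is $(\pi(1)-\mu(1))\,\mathrm{logit}(1/2+A(1,2))$. This is not a polynomial when $\pi\ne\mu$, so the last part of Theorem 2 applies. ∎

### A.4 Proof of Theorem 4

Suppose (i) holds, and restrict to $\mu\ge\kappa$. The continuous function $\ell_{\rm TP}$ is positive on the compact set $\{\ell\ge\varepsilon\}$. Hence $\ell\le\varepsilon+K'\ell_{\rm TP}$ for some $K'$. Under realizability, the mean of $\ell_{\rm TP}$ equals the best-in-class regret in total preference. The proof of (2) applies to DRPO, because averaging over the two orders of a pair preserves boundedness and the mean. This gives the stated guarantee and excludes (ii).

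Now suppose (ii) fails. By Lemma 11, the following holds for every response set and every full-support $\mu$.

> **(P)** If finitely supported measures $\nu_1,\nu_2$ have the same mean and $F(\nu_1),F(\nu_2)$ are nonempty, then $F(\nu_1)\cap F(\nu_2)\ne\emptyset$.

We derive (i) in four steps. We may assume $|\mathcal Y|\ge2$.

**Step 1: every response used by an optimal policy is itself optimal.** Fix a full-support $\mu$, a matrix $A$ and a response $y$. Let $\pi$ maximize $\pi(y)$ over $F(\mu,A)$, and put $a=\pi(y)$. We assume $0<a<1$ and derive a contradiction.

Choose $N$ with $Na\ge1$ and $N(1-a)>2$. The fractional parts of $N\pi$ have an integer sum, so their vector is a convex combination of $0$–$1$ vectors with that sum. We can therefore write

$$\pi=\sum_{i=1}^d\lambda_iz_i,\qquad\lambda_i>0,\qquad\sum_i\lambda_i=1,$$

where each $z_i$ is a distribution, $Nz_i$ is an integer vector, and $Nz_i(y)\ge\lfloor Na\rfloor\ge1$.

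Form a new response set $\mathcal Y'$ from $\mathcal Y$ and $d$ arrays of $N\times N$ cells. Choose $\eta>0$ with $\mu-\eta\pi>0$. Let $\mu'$ equal $\mu-\eta\pi$ on $\mathcal Y$, and give mass $\eta\lambda_i/N^2$ to each cell of array $i$. Then $\mu'$ is a distribution with full support.

A *row filling* is a map $\phi:\mathcal Y'\to\mathcal Y$ that is the identity on $\mathcal Y$ and places each response $y'$ exactly $Nz_i(y')$ times in every row of array $i$. Define *column fillings* likewise. Every filling satisfies $\phi_*\mu'=\mu$.

Let $\pi^{\rm row}$ give mass $\lambda_i/N$ to each cell in the first row of array $i$. Every row filling maps it to $\pi$. By Assumption 2, $\pi^{\rm row}\in F(\mu',\phi^*A)$ for every row filling. Similarly, the first columns give a policy $\pi^{\rm col}$ that is optimal for every column filling.

The two kinds of filling have the same mean matrix. To see this, let $z_s=z_i$ for a cell $s$ of array $i$, and $z_s=e_s$ for $s\in\mathcal Y$. Under a uniformly random row filling,

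$$\mathbb E\,A(\phi(s),\phi(s'))=z_s^\top Az_{s'}.\tag{5}$$

Indeed, if $s$ and $s'$ do not lie in a common row of one array, their images are independent. If they do, their images are exchangeable and $z_s=z_{s'}$, so both sides vanish by skew-symmetry. The same argument proves (5) for column fillings.

Let $T$ be the union of all first rows and first columns. Let $\nu_1$ be the equal mixture of the point mass at $E_T$ and the law of $\phi^*A$ under a uniform row filling. Define $\nu_2$ with column fillings. These measures have the same mean. By (4), $\pi^{\rm row}\in F(\nu_1)$ and $\pi^{\rm col}\in F(\nu_2)$.

Property (P) at $\mu'$ now gives a policy $q$ that is supported on $T$ and satisfies

$$\phi_*q\in F(\mu,A)\quad\text{for every row filling and every column filling }\phi .$$

Either the first columns or the first rows carry $q$-mass $\theta\ge1/2$. By symmetry, suppose the first columns do. Draw a uniform row filling conditioned on placing $y$ in every first-column cell. This is possible because $Nz_i(y)\ge1$. Each other cell of array $i$ then holds $y$ with probability

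$$\frac{Nz_i(y)-1}{N-1}\ge a-\frac2N .$$

Consequently,

$$\mathbb E\,(\phi_*q)(y)\ge\theta+(1-\theta)\Big(a-\frac2N\Big)\ge\frac12\Big(1+a-\frac2N\Big)>a .$$

Some filling therefore gives an optimal policy with mass above $a$ at $y$. This contradicts the choice of $a$, so $a\in\{0,1\}$.

By convexity of $F(\mu,A)$, it consists of all mixtures of optimal responses. It remains to identify the sets

$$L_y=\{A:e_y\in F(\mu,A)\}.$$

They are closed, contain $0$, and cover $\mathcal A(\mathcal Y)$.

**Step 2: the sets $L_y$ are convex and have disjoint interiors.** Let $\bar A\in\operatorname{conv}L_y$ and $A'=(1-\varepsilon)\bar A+\varepsilon E_y$, with $0<\varepsilon<1$. Then $A'$ is the mean of a finitely supported measure $\nu$ on $L_y$ that charges $E_y$. By (4), $F(\nu)=\{e_y\}$. Applying (P) to $\nu$ and the point mass at $A'$ gives $A'\in L_y$. Letting $\varepsilon\to0$ proves convexity.

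Suppose $A'$ is interior to both $L_y$ and $L_{y'}$, with $y\ne y'$. For small $\varepsilon$, it has the above form for both responses. We obtain measures with the same mean and optimal sets $\{e_y\}$ and $\{e_{y'}\}$. This contradicts (P).

**Step 3: for uniform $\mu$, optimal responses maximize $A\mu$.** Let $\mathcal Y=\{1,\dots,k\}$ with $k\ge3$, and write $b=A\mu$. By Assumption 2, the sets $L_y$ are relabelings of one another. They form a finite closed cover of $\mathcal A(\mathcal Y)$, so each has nonempty interior.

By Step 2, a hyperplane separates $L_1$ and $L_2$. It passes through $0$, which belongs to both. Thus there is a linear functional $f$ that is nonnegative on $L_1$ and nonpositive on $L_2$, with strict inequalities on their interiors. Set

$$\bar f(A)=\sum_\tau\pm f(\tau^*A).$$

The sum is over permutations preserving $\{1,2\}$, with a minus sign when $\tau$ exchanges 1 and 2. Each term is nonnegative on $L_1$ and positive on its interior, so $\bar f\ne0$.

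The functional $\bar f$ is invariant under permutations of $\{3,\dots,k\}$ and changes sign when 1 and 2 are exchanged. For $3\le i<j$, the coefficient of $A(i,j)$ vanishes, because exchanging $i$ and $j$ reverses that entry. The entries $A(1,j)$ with $j\ge3$ share one coefficient, and the entries $A(2,j)$ have its negative. Hence $\bar f(A)=\alpha A(1,2)+\gamma(b_1-b_2)$ for some $(\alpha,\gamma)\ne(0,0)$. By relabeling,

$$A\in L_y\quad\Longrightarrow\quad\alpha A(y,y')+\gamma(b_y-b_{y'})\ge0\quad\text{for all }y'\ne y.\tag{6}$$

Consider the cycle with $A(y,y+1)=-A(y+1,y)=t$ modulo $k$, where $t>0$ is small and all other entries vanish. It has $b=0$ and belongs to some $L_y$. Taking $y'=y+1$ and $y'=y-1$ in (6) gives $\alpha=0$. Taking $A=E_y$ then gives $\gamma>0$. So (6) says that every optimal response maximizes $b$.

**Step 4: general reference policies.** A rational full-support $\mu$ is the image of a uniform distribution on at least three copies. Since $(\phi^*A)\mu'=(A\mu)\circ\phi$ when $\phi_*\mu'=\mu$, Step 3 extends to such $\mu$.

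Now let $\mu$ be any full-support distribution. Let $B_y$ be the set of $A\in\mathcal A(\mathcal Y)$ for which $y$ maximizes $A\mu$. If $A\in B_y$, then $y$ is the unique maximizer for $A_\varepsilon=(1-\varepsilon)A+\varepsilon E_y$. It remains so under every rational reference $\mu'$ close enough to $\mu$. Some response is optimal at $(\mu',A_\varepsilon)$ by Step 1, and it must be $y$. Letting $\mu'\to\mu$ and then $\varepsilon\to0$ gives $B_y\subseteq L_y$.

The set $B_y$ contains a neighborhood of $tE_y$ for small $t>0$. The closed convex set $L_y$ is therefore the closure of its interior. If $L_y\ne B_y$, the open set $\operatorname{int}L_y\setminus B_y$ is nonempty. Ties in $A\mu$ occur on finitely many hyperplanes, so this set contains a matrix with a unique maximizer $y'\ne y$. That matrix is interior to $B_{y'}\subseteq L_{y'}$, contradicting Step 2.

Thus $L_y=B_y$ for all $y$. Together with Step 1, this proves (i). ∎

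### A.5 Proof of Theorem 5

Fix any $t\in(0,\rho]$. Consider matrices with $A(1,2)=0$ and $(u,v)=(A(1,3),A(2,3))\in[-t,t]^2$. Cover this square by

$$S_1=\{u\ge0\},\qquad S_2=\{v\ge0\},\qquad S_3=\{u\le0,\ v\le0\}.$$

For $A\in S_y$, response $y$ strictly beats both others in $(1-\varepsilon)A+\varepsilon E_y$. Condorcet consistency and continuity give $e_y\in F(S_y)$.

Suppose there is no $m$-conflict supported on the square. A polynomial that is nonnegative on $S_1$ and nonpositive on $S_2$ vanishes on $[0,t]^2$, and hence on the whole plane. So these sets are $m$-inseparable, and Lemma 12 gives $F(S_1\cup S_2)\ne\emptyset$.

The sets $S_1\cup S_2$ and $S_3$ are also $m$-inseparable. This is a continuous form of Minsky and Papert's result on intersections of halfspaces [20]. Suppose a nonzero polynomial $P(u,v)$ is nonnegative on the first set and nonpositive on the second. Write $P=u^jQ$ with $Q(0,\cdot)\not\equiv0$. Choose $v_+\in(0,t)$ and $v_-\in(-t,0)$ with $Q(0,v_\pm)\ne0$.

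Along $v=v_+$, the polynomial is nonnegative on both sides of $u=0$, so $j$ is even. Along $v=v_-$, it changes sign at $u=0$, so $j$ is odd. This is impossible.

Lemma 12 now gives a policy that is optimal on the whole square. At $(-t,-t)$, only $e_3$ is optimal. At $(t,t)$, responses 1 and 2 are copies of a response that beats 3, so $e_3$ is not optimal by Assumption 2. This contradiction shows that an $m$-conflict exists. Lemma 11 completes the proof. ∎

### A.6 Proof of Theorem 6

If $\Psi$ is a polynomial of degree at most $m$, then $V=(\pi-\mu)^\top s$ is a combination of statistics for graphs with at most $m$ parallel edges. Apply Theorem 2 with $R=0$. Under realizability, best-in-class regret equals the gap.

Otherwise, Lemma 9 gives $m$-matched measures $\lambda_+,\lambda_-$ on $[-\rho,\rho]$ with $\int\Psi\,d\lambda_+>\int\Psi\,d\lambda_-$. After mixing both with one common measure, we may assume that they have the same finite support $G$.

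Take responses $0,1,2,o_1,\dots,o_k$. Give reference mass $1-3\eta$ to response 0, mass $\eta$ to each of 1 and 2, and mass $\eta/k$ to each $o_j$. For $(u,v)\in G^k\times G^k$, set

$$A(1,0)=A(2,0)=\rho,\qquad A(1,o_j)=u_j,\qquad A(2,o_j)=v_j .$$

All entries not determined by skew-symmetry are zero. Since $\Psi(\rho)>\Psi(0)$, we can fix $\eta>0$, independently of $k$, so that responses 1 and 2 always have higher scores than all others. Their scores differ by $\eta D/k$, where

$$D=\sum_{j=1}^k\{\Psi(u_j)-\Psi(v_j)\}.$$

For $S=\{D\ge0\}$ and $S'=\{D\le0\}$, we have $F(S)=\{e_1\}$ and $F(S')=\{e_2\}$. By Lemmas 11 and 12, it suffices to show that these sets are $m$-inseparable for large $k$.

Let $P$ have degree at most $m$, with $P\ge0$ on $S$ and $P\le0$ on $S'$. Put $B=\max_{G^{2k}}|P|$. Under $\mathbb P_+$, draw all coordinates independently with $u_j\sim\lambda_+$ and $v_j\sim\lambda_-$. Under $\mathbb P_-$, exchange the two laws. Matching gives $\mathbb E_+P=\mathbb E_-P$. Hoeffding's inequality gives $\mathbb P_+(D\le0)=\mathbb P_-(D\ge0)\le e^{-c_0k}$ for some $c_0>0$. Therefore

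$$\mathbb E_+|P|\le\mathbb E_+P+2Be^{-c_0k}=\mathbb E_-P+2Be^{-c_0k}\le3Be^{-c_0k}.$$

For each coordinate, choose an orthonormal basis of functions on $G$ that includes the constant $1$, using one basis for $\lambda_+$ and one for $\lambda_-$. The expansion of $P$ in the product basis uses only products with at most $m$ nonconstant factors. There are $O(k^m)$ of these, each bounded independently of $k$. By Cauchy–Schwarz and Parseval's identity,

$$B^2\le C_0k^m\,\mathbb E_+P^2\le C_0k^mB\,\mathbb E_+|P|\le3C_0k^me^{-c_0k}B^2 .$$

The constants do not depend on $P$ or $k$. For large $k$, this forces $B=0$. ∎

### A.7 Proof of Corollary 7

The lower bounds follow from Theorems 5 and 6, since $\ell_{\rm Nash}$ is Condorcet-consistent and homogeneous.

For (a), output an equilibrium of $\widehat A_x$ at each prompt. Its gap there is at most $\max_{y,y'}|A_x(y,y')-\widehat A_x(y,y')|$. The mean of this quantity is at most $\delta/\min_y\mu(y)$.

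For (b), draw $Y,Y'\sim\mu$ with label $Z$, and maximize over $\Pi$ the sample mean of the usual one-step correction

$$\sum_y\pi(y)\Psi(\widehat A(y,Y'))+\frac{\pi(Y)}{\mu(Y)}\Psi'(\widehat A(Y,Y'))\{Z-\tfrac12-\widehat A(Y,Y')\}.$$

This quantity is bounded. By Taylor's theorem, its bias for $\mathbb E[\pi^\top s]$ is at most $\|\Psi''\|_\infty\delta^2/(2\min_y\mu(y))$. Conclude as in the proof of (2). ∎

### A.8 Proof of Corollary 8

Write $A(\sigma)$ for the margin matrix of a ranking distribution $\sigma$, and $\sigma_0$ for the uniform distribution. The map $\sigma\mapsto A(\sigma)$ is linear, and $A(\sigma_0)=0$. Two rankings that differ by an adjacent exchange differ in exactly one margin. Hence, near $0$, this map has an affine right inverse whose values are probability distributions.

The restricted domain is compact and convex, contains a neighborhood of $0$, and contains every $E_T$. It is closed under $\phi^*$, by ordering copies uniformly at random. Sections A.4 and A.5 use no other properties of the domain, provided $t$ is small in A.5. They therefore still produce conflicts.

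The likelihood of $m$ rankings is a polynomial of degree $m$ in $\sigma$. Lemmas 10 and 11 thus apply to measures on ranking distributions. Here $\sigma_0$ replaces the zero matrix, and $\sigma\mapsto\delta\sigma+(1-\delta)\sigma_0$ replaces scaling. It remains to lift each conflict to such measures.

For Theorem 5, take $t$ small and apply the affine right inverse, which preserves matching.

For Theorem 4, choose any ranking distribution for each matrix in the conflict. Let $d$ be the mean of the first lifted measure minus the mean of the second. Its coordinates sum to zero, and $A(d)=0$. Choose $\theta>0$ with $\sigma_0-\theta d\ge0$. Give each lifted measure weight $\theta/(1+\theta)$. Put the remaining weight on $\sigma_0-\theta d$ in the first and on $\sigma_0$ in the second. The two means now agree. Both new atoms have zero margins, so by (4) the two optimal sets are unchanged. ∎

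## B Limitations

The lower bounds are worst-case over prompt sets and preference functions. Structural assumptions that link different prompts can avoid them, and our constants depend on the objective and on $m$. Theorem 5 uses ties, so it does not cover problems in which a Condorcet winner is guaranteed a fixed margin.

Theorems 4–6 concern unregularized performance gaps, as do the guarantees in [1]. A regularized optimum generally violates Assumption 2, and regularization is covered only by Theorem 2. We also treat only objectives defined prompt by prompt. An equilibrium against opponents from a restricted policy class is a weaker goal, and it can be learned without a preference model [21].

For $m\ge2$, we classify best-in-class guarantees completely. Under realizability, we settle the Condorcet-consistent and ΨPO families and leave the full classification open.
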